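# The orders of maximal cyclic monotonicity of an operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Rockafellar, maximal cyclic monotonicity implies maximal monotonicity. By an example of Bartz, Bauschke, Borwein, Reich and Wang, maximal 3-cyclic monotonicity does not. We locate the boundary between these two results. On a reflexive space, a short duality argument shows that a maximal $n$-cyclically monotone operator is maximal monotone as soon as it is $(2n-2)$-cyclically monotone. Our main result is that $2n-2$ cannot be lowered. For every $n\ge4$, we construct an operator on $\mathbb R^8$ that is maximal $n$-cyclically monotone and $(2n-3)$-cyclically monotone, but not maximal monotone. For reflexive spaces of dimension at least 10, this determines all possible sets of integers $n$ for which one operator is maximal $n$-cyclically monotone.

**Mathematics Subject Classification:** Primary 47H05; Secondary 52A41, 90C25.

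**Keywords:** Cyclically monotone operator, extension theorem, Fenchel conjugate, Fitzpatrick function, maximal monotone operator.

## 1 Introduction

Our standing assumption is that $X$ is a real Banach space. We identify an operator $A\colon X\to2^{X^*}$ with its graph in $E=X\times X^*$, and we write $p(x,x^*)=\langle x,x^*\rangle$.

**Definition 1.1** *Let $A\subset E$ and $n\in\{2,3,\ldots\}$. One calls $A$* $n$-cyclically monotone *if*
$$\sum_{i=1}^n\langle x_{i+1}-x_i,x_i^*\rangle\le0$$
*whenever $(x_1,x_1^*),\ldots,(x_n,x_n^*)\in A$ and $x_{n+1}=x_1$. If, in addition, no larger subset of $E$ has this property, then $A$ is* maximal $n$-cyclically monotone*. The* order set *of $A$ is*
$$\mathcal O(A)=\{n\in\{2,3,\ldots\}\mid A\text{ is maximal $n$-cyclically monotone}\}.$$

Thus $A$ is maximal monotone exactly when $2\in\mathcal O(A)$. Cyclic monotonicity of one order implies that of all lower orders. Hence, if $n=\min\mathcal O(A)$, then
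$$\mathcal O(A)=\{m\ge n\mid A\text{ is $m$-cyclically monotone}\},\tag{1}$$
so every order set is an interval of integers.

Rockafellar [12] proved that an operator which is maximal among those that are cyclically monotone of every order is a subdifferential, and that it is maximal monotone. An infinite order set must therefore begin at 2. Bartz, Bauschke, Borwein, Reich and Wang [2, Example 2.16] found an order set that begins at 3. Explicit examples were then given by Bauschke and Wang [4], and Bueno and Cotrina [6, 7] developed further methods for constructing maximal $n$-cyclically monotone operators.

These results raise the question of how long an order set can be if it does not begin at 2. We know of no earlier example in which such a set has even two elements. The question is answered here as follows.

① In Section 2, we extend the conjugation inequality of [2, Theorem 2.14] to all pairs of orders. It follows that, on a reflexive space, an order set containing both $n$ and $2n-2$ contains 2 (Corollary 2.4).

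② Sections 3 and 4 contain the main construction. For each $n\ge4$, there is an operator on $\mathbb R^8$ with order set $\{n,n+1,\ldots,2n-3\}$ (Theorem 4.2).

③ In Section 5, we list all order sets on reflexive spaces of dimension at least 10 (Theorem 5.2). We also show that the loss of order in an extension theorem of Debrunner–Flor type is unavoidable (Remark 5.3).

We regard ① as essentially known. It belongs to the extension theory that starts with Debrunner and Flor [9] and was developed for $n$-cyclically monotone operators by Voisei [13], Bauschke and Wang [3], and Boţ and Csetnek [5]. We include its short proof. The new contribution is the matching construction and its consequences.

## 2 Chains and Fitzpatrick functions

For $z=(x,x^*)$ and $w=(y,y^*)$ in $E$, put $[z,w]=\langle x,y^*\rangle+\langle y,x^*\rangle$. This bilinear form is symmetric and nondegenerate, and $[z,z]=2p(z)$.

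**Definition 2.1** *A* chain *of length $j\ge1$ is a tuple $C=\big((x_1,x_1^*),\ldots,(x_j,x_j^*)\big)\in E^j$. Its* corner*,* cost *and* cycle sum *are*
$$\kappa(C)=(x_1,x_j^*),\qquad c(C)=\langle x_j,x_j^*\rangle-\sum_{i=1}^{j-1}\langle x_{i+1}-x_i,x_i^*\rangle,\qquad S(C)=\sum_{i=1}^{j}\langle x_{i+1}-x_i,x_i^*\rangle,$$
*where $x_{j+1}=x_1$.*

The cycle sum is unchanged by cyclic shifts and by deleting one of two equal, cyclically adjacent entries. Writing $CD$ for concatenation, we have
$$S(C)=p(\kappa(C))-c(C),\qquad S(CD)=[\kappa(C),\kappa(D)]-c(C)-c(D).\tag{2}$$

The Fitzpatrick function of order $n$, introduced in [10] for $n=2$ and in [2] for general $n$, is
$$F_{A,n}=\sup_{C\in A^{n-1}}\ell_C,\qquad\text{where}\quad \ell_C(z)=[z,\kappa(C)]-c(C)=p(z)+S(Cz).\tag{3}$$
Doubling an entry of $C$ does not change $\ell_C$, so shorter chains may be included in this supremum. For a function $F$ on $E$, we put
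$$F^\sharp(z)=\sup_{w\in E}\big([z,w]-F(w)\big),$$
that is, $F^\sharp(x,x^*)=F^*(x^*,x)$.

**Fact 2.2** *Let $A\subset E$ and $n\ge2$.*

(i) [2, Proposition 2.7] *If $A$ is $n$-cyclically monotone, then $A\cup\{z\}$ is $n$-cyclically monotone if and only if $F_{A,n}(z)\le p(z)$.*

(ii) [2, Corollary 2.8 and Theorem 2.13] *$A$ is maximal $n$-cyclically monotone if and only if $F_{A,n}=p$ on $A$ and $F_{A,n}>p$ outside $A$.*

(iii) [2, Corollary 2.15] *If $X$ is reflexive and $A$ is maximal $n$-cyclically monotone, then $A$ is maximal monotone if and only if $F_{A,n}^\sharp\ge p$.*

Item (iii) rests on a theorem of Burachik and Svaiter [8]. For $i=2$, the forward implication in the next result is [2, Theorem 2.14].

**Proposition 2.3** *Let $A\subset E$ be nonempty and let $i,j\ge2$. Then $A$ is $(i+j-2)$-cyclically monotone $\Leftrightarrow F_{A,i}\le F_{A,j}^\sharp$.*

*Proof.* "⇒": Let $C\in A^{i-1}$. By (2), $F_{A,j}(\kappa(C))\le c(C)$. Hence $F_{A,j}^\sharp\ge\ell_C$, and we take the supremum over $C$.

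"⇐": Let $C\in A^{i-1}$ and $D\in A^{j-1}$. Since $F_{A,j}\ge\ell_D$, we have $F_{A,j}^\sharp(\kappa(D))\le c(D)$. Thus $\ell_C(\kappa(D))\le c(D)$, which says that $S(CD)\le0$. ■

**Corollary 2.4** *Let $X$ be reflexive and $n\ge2$. If $A$ is maximal $n$-cyclically monotone and $(2n-2)$-cyclically monotone, then $A$ is maximal monotone.*

*Proof.* Proposition 2.3 and Fact 2.2(ii) give $F_{A,n}^\sharp\ge F_{A,n}\ge p$. Apply Fact 2.2(iii). ■

## 3 Attaching chains to a finite operator

In this section and the next,
$$n\ge4,\qquad k=n-1\ge3,\qquad X=X^*=\mathbb R^4\times\mathbb R^4.$$

A chain of length $k$ supplies an affine minorant of $F_{A,n}$, but a cycle of length $2n-3=2k-1$ cannot traverse two disjoint chains of that length. We shall attach many chains with prescribed corners and costs, in such a way that a cycle using only part of one has a negative sum.

Write $z\in E$ as $(u,v,u^*,v^*)$, where $x=(u,v)$ and $x^*=(u^*,v^*)$. We also denote these components by $u(z),v(z),u^*(z),v^*(z)$. For $M>0$, put
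$$\nu(z)=\max\{\|u\|,\|v^*\|\},\qquad T_Mz=(u,Mv,Mu^*,v^*).$$
The map $T_M$ preserves the seminorm $\nu$, commutes with taking corners, and multiplies $p$, $[\cdot,\cdot]$, $c$ and $S$ by $M$.

For finite $A\subset E$, set
$$G_A=\max\{p,F_{A,k}\},$$
so that $G_\varnothing=p$. Then $G_{T_MA}(T_Mz)=MG_A(z)$. The letter $P$ always denotes an orthogonal projection of rank two on $\mathbb R^4$.

**Definition 3.1** *Let $A$ and $W\ne\varnothing$ be finite subsets of $E$. The pair $(A,W)$ is* $P$-admissible *if, for each $w\in W$, there are vectors*
$$u_1^w=u(w),\ u_2^w,\ldots,u_k^w\in\mathbb R^4\qquad\text{and}\qquad g_1^w,\ldots,g_{k-1}^w,\ h^w\in\operatorname{ran}P$$
*with the following properties.*

(i) *For $i<k$, we have $\langle u_{i+1}^w-u_i^w,g_i^w\rangle=1$. Moreover, $\langle u-u_i^w,g_i^w\rangle\le-2k$ if $u=u(a)$ with $a\in A$, or if $u=u_j^{w'}$ with $(w',j)\notin\{(w,i),(w,i+1)\}$.*

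(ii) *We have $\langle h^w,v^*(w)\rangle=k-1$. Moreover, $\langle h^w,v^*(z)-v^*(w)\rangle<0$ for $z\in A\cup(W\smallsetminus\{w\})$.*

Admissibility depends only on the components $u$ and $v^*$, so it is preserved by $T_M$. Points near large circles provide admissible pairs.

**Lemma 3.2** *Let $A$ be finite and let $W(\tau)=\{w_1(\tau),\ldots,w_N(\tau)\}$ for $\tau>0$. Suppose that, as $\tau\to\infty$,*
$$\tau^{-1}Pu(w_l(\tau))\to\alpha_l,\qquad \tau^{-1}Pv^*(w_l(\tau))\to\beta_l,$$
*where $\alpha_1,\ldots,\alpha_N$ are distinct unit vectors, and so are $\beta_1,\ldots,\beta_N$. Then $(A,W(\tau))$ is $P$-admissible for all large $\tau$.*

*Proof.* On the unit circle of $\operatorname{ran}P$, take disjoint arcs of length less than $\pi$ starting at the points $\alpha_l$. On the $l$th arc, choose distinct points $\alpha_{l,1}=\alpha_l,\alpha_{l,2},\ldots,\alpha_{l,k}$ in this order. For $w=w_l(\tau)$ and $i\ge2$, put $u_i^w=\tau\alpha_{l,i}$.

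The origin and all other chosen points lie strictly on one side of the line through $\alpha_{l,i}$ and $\alpha_{l,i+1}$. This persists under small perturbations of the points. Hence, for large $\tau$, we have $Pu_i^w\ne Pu_{i+1}^w$, and there is $g'\in\operatorname{ran}P$ with
$$\langle u_{i+1}^w-u_i^w,g'\rangle=0,\qquad \langle u-u_i^w,g'\rangle<0$$
for every $u$ listed in Definition 3.1(i). Pick $g''\in\operatorname{ran}P$ with $\langle u_{i+1}^w-u_i^w,g''\rangle=1$. Then $g_i^w=g''+\lambda g'$ satisfies (i) for large $\lambda$.

For large $\tau$, a positive multiple of $\beta_l$ satisfies (ii), because $\langle\beta_l,\beta_{l'}\rangle<1$ when $l'\ne l$. ■

Fix a $P$-admissible pair $(A,W)$, together with vectors as in Definition 3.1. For $w\in W$ and $M>0$, define
$$\begin{aligned}
a_1^w&=\big(u_1^w,\ v(w),\ Mg_1^w,\ 0\big),\\
a_i^w&=\big(u_i^w,\ 0,\ Mg_i^w,\ 0\big)\qquad(1<i<k),\\
a_k^w&=\big(u_k^w,\ (M+\theta_w)h^w,\ u^*(w),\ v^*(w)\big).
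\end{aligned}$$
The cost of this chain is $\langle u_k^w,u^*(w)\rangle+(k-1)\theta_w$. We may therefore choose the real number $\theta_w$, independently of $M$, so that
$$\kappa(a_1^w,\ldots,a_k^w)=w,\qquad c(a_1^w,\ldots,a_k^w)=G_A(w).\tag{4}$$
Put
$$A[M]=A\cup\{a_i^w\mid w\in W,\ 1\le i\le k\}.$$

We index these points by the alphabet $I=A\sqcup(W\times\{1,\ldots,k\})$. Letters in $A$ are *old*, and the others are *new*. Let $\Gamma^w$ be the word $(w,1)\cdots(w,k)$.

For $s>0$, let $B_s=T_s(A[1/s])$, and let $b_\iota(s)$ be its point with index $\iota\in I$. Each $b_\iota(s)$ is affine in $s$, so it is also defined at $s=0$. The points at $s=0$ are
$$\big(u(a),0,0,v^*(a)\big)\ \ (a\in A),\qquad (u_i^w,0,g_i^w,0)\ \ (i<k),\qquad \big(u_k^w,h^w,0,v^*(w)\big).\tag{5}$$
For each $s\ge0$, a word $C$ determines a chain of points $b_\iota(s)$. We denote its data by $\kappa_s(C)$, $c_s(C)$, $S_s(C)$ and $\ell_{C,s}$.

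**Lemma 3.3** *Every word $C$ of length at most $2k-1$ satisfies $S_0(C)\le0$. Equality holds exactly in the following cases.*

(a) *All letters of $C$ are old.*

(b) *$C$ is constant.*

(c) *After deletion of cyclically adjacent repetitions and a cyclic shift, $C=\Gamma^wC'$, where $w\in W$ and $C'$ is a possibly empty word of old letters.*

*Proof.* In cases (a) and (b), the sum is zero. Exclude these cases, and delete repetitions so that cyclically adjacent letters differ. Rearranging the terms that involve $v$, we can write the cycle sum as the sum over all entries of
$$\langle u_{\rm next}-u,u^*\rangle+\langle v,v^*_{\rm previous}-v^*\rangle.$$
By (5) and Definition 3.1, the entries contribute as follows.

- An old letter contributes $0$.
- A letter $(w,i)$ with $i<k$ contributes $1$ if it is followed by $(w,i+1)$, and at most $-2k$ otherwise.
- A letter $(w,k)$ contributes a negative number. This number is $-(k-1)$ if the preceding letter is $(w,k-1)$.

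If some $(w,i)$ with $i<k$ is not followed by $(w,i+1)$, then $S_0(C)\le-2k+(2k-2)<0$.

Otherwise, the new letters split into maximal cyclic runs $(w,i)(w,i+1)\cdots(w,k)$. Such a run contributes a negative number if $i=k$, and it contributes $(k-i)-(k-1)=1-i$ if $i<k$. Thus $S_0(C)\le0$, with equality exactly when every run has length $k$. There is room for only one such run. ■

**Proposition 3.4** *If $(A,W)$ is $P$-admissible and $A$ is $(2k-1)$-cyclically monotone, then $A[M]$ is $(2k-1)$-cyclically monotone for all large $M$.*

*Proof.* There are finitely many words $C$ of length at most $2k-1$, and the cycle sum of $C$ in $A[M]$ is $MS_{1/M}(C)$. If $S_0(C)<0$, this is negative for large $M$.

It remains to consider the equality cases of Lemma 3.3. In case (a), the sum is nonpositive by assumption. In case (b), it is zero. In case (c), the word $C'$ has at most $k-1$ letters. By (2) and (4), the sum is $\ell_{C'}(w)-G_A(w)$ if $C'$ is nonempty, and $p(w)-G_A(w)$ otherwise. Both numbers are nonpositive by the definition of $G_A$. ■

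## 4 The example

Say that a pair $(A,W)$ of finite sets *excludes* $z\in E$ if
$$p(z-a)<0\ \text{ for some }a\in A,\qquad\text{or}\qquad [z,w]-G_A(w)>p(z)\ \text{ for some }w\in W.$$
This property is preserved when $T_M$ is applied to $A$, $W$ and $z$. If $(A,W)$ is $P$-admissible, then (3) and (4) give
$$(A,W)\text{ excludes }z\quad\Rightarrow\quad F_{A[M],n}(z)>p(z)\ \text{ for every }M>0.\tag{6}$$

The next result is the inductive step. Its proof uses the fact that the components $v$ and $u^*$ in (5) lie in $\operatorname{ran}P$. The complementary plane is therefore available for the next family of chains.

**Proposition 4.1** *Let $(A,W)$ be $P$-admissible and put $P'=\operatorname{Id}-P$. Let $0\le r\le R$, where $\nu(a)<r$ for all $a\in A$. Then there are arbitrarily large $M$ for which some finite set $W'$ has the following properties:*

(i) *$(A[M],W')$ is $P'$-admissible;*

(ii) *$(A[M],W')$ excludes every $z\notin A[M]$ with $r\le\nu(z)\le R$.*

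*Proof.* By scaling, it suffices to prove this with $B_s$ in place of $A[M]$, for arbitrarily small $s>0$. For $s\ge0$, put
$$f_s=\max_{C\in I^{k-1}}\ell_{C,s},$$
so that $G_{B_s}=\max\{p,f_s\}$ for $s>0$.

*Step 1: choice of corners.* Choose a dense sequence $(q_l)$ in $E$ such that the vectors $P'u^*(q_l)$ are pairwise linearly independent, and so are the vectors $P'v(q_l)$. This is possible because each term need only avoid finitely many proper subspaces.

Take unit vectors $\alpha_l,\beta_l\in\operatorname{ran}P'$ with $\alpha_l\perp u^*(q_l)$ and $\beta_l\perp v(q_l)$. The vectors $\pm\alpha_l$ are all distinct, and so are the vectors $\pm\beta_l$. Put
$$\eta_l=(\alpha_l,0,0,\beta_l),\qquad \xi_l=(0,0,\alpha_l,0).$$
Then $p(\eta_l)=p(\xi_l)=[q_l,\eta_l]=0$ and $[\eta_l,\xi_l]=1$. Choose $\lambda_l>p(q_l)-f_0(q_l)$, and set
$$q_l^\pm(\tau)=q_l\pm\big(\tau\eta_l-\lambda_l\tau^{-1}\xi_l\big),\qquad s=\tau^{-2}.$$
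For fixed $l$, as $\tau\to\infty$,
$$p(q_l^\pm(\tau))\to p(q_l)-\lambda_l<f_0(q_l).\tag{7}$$
By (5), $[\eta_l,\kappa_0(C)]=0$ for every word $C$. Hence $[\eta_l,\kappa_s(C)]=O(\tau^{-2})$, and
$$\ell_{C,s}(q_l^\pm(\tau))\to\ell_{C,0}(q_l).\tag{8}$$

Define
$$\gamma_l(\tau)=\tfrac12G_{B_s}(q_l^+(\tau))+\tfrac12G_{B_s}(q_l^-(\tau)).$$
By (7) and (8), $G_{B_s}=f_s$ at both points for large $\tau$, and $\gamma_l(\tau)\to f_0(q_l)$. If just one word $C$ attains the maximum $f_0(q_l)$, then for large $\tau$ it also attains both maxima $f_s(q_l^\pm(\tau))$. Since $\ell_{C,s}$ is affine, we then have
$$\gamma_l(\tau)=\ell_{C,s}(q_l).\tag{9}$$

For each $j\ge1$, choose $\tau_j\ge j$, and put
$$s_j=\tau_j^{-2},\qquad W_j=\{q_l^\pm(\tau_j)\mid l\le j\}.$$
We take $\tau_j$ so large that the following hold:

- $(B_{s_j},W_j)$ is $P'$-admissible;
- $|\gamma_l(\tau_j)-f_0(q_l)|\le1/j$ for all $l\le j$;
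- (9) holds at $\tau_j$ for every $l\le j$ that has a unique maximizing word.

The first requirement can be met by Lemma 3.2, because the components $u$ and $v^*$ of the points of $B_s$ do not depend on $s$.

We claim that $(B_{s_j},W_j)$ has property (ii) for all large $j$. Suppose not. Along a subsequence, there are then points $z_j\notin B_{s_j}$ with $r\le\nu(z_j)\le R$ that are not excluded. Averaging the inequalities for $q_l^+$ and $q_l^-$, we obtain
$$p(z_j-b)\ge0\quad(b\in B_{s_j}),\qquad [z_j,q_l]-\gamma_l(\tau_j)\le p(z_j)\quad(l\le j).\tag{10}$$
We pass to further subsequences without changing notation.

*Step 2: a limit exists.* We have $|p(z_j)|\le2R\|z_j\|$. If $\|z_j\|\to\infty$ and $z_j/\|z_j\|\to\bar z$, then (10) gives $[\bar z,q_l]\le2R$ for every $l$. This is impossible, since $\bar z\ne0$ and $(q_l)$ is dense. So we may assume that $z_j\to z$. Then $\nu(z)\ge r$, and density gives
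$$[z,q]-f_0(q)\le p(z)\qquad(q\in E).\tag{11}$$

*Step 3: the limit is a new point.* Inequality (11) says that the maximum of the finitely many affine functions
$$q\mapsto[q,\kappa_0(C)-z]-c_0(C)+p(z)\qquad(C\in I^{k-1})$$
is everywhere nonnegative. By linear programming duality, some convex combination of them is a nonnegative constant. Thus there are weights $\mu_C\ge0$ with sum 1 such that
$$\sum_C\mu_C\kappa_0(C)=z,\qquad \sum_C\mu_Cc_0(C)\le p(z).$$
By (2),
$$\sum_{C,D}\mu_C\mu_DS_0(CD)=2p(z)-2\sum_C\mu_Cc_0(C)\ge0.$$
Lemma 3.3 now shows that $S_0(CD)=0$ whenever $\mu_C\mu_D>0$.

The word $CC$ has fewer than $k$ distinct letters, so it cannot fall under case (c) of that lemma. Therefore each word of positive weight consists of old letters or is constant. If all of them consisted of old letters, their corners would satisfy $\nu<r$, and so would $z$. Hence some word $C$ of positive weight repeats a single new letter $\iota$.

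For any word $D$ of positive weight, $CD$ has at most $2<k$ distinct new letters. By Lemma 3.3, it must be constant. Thus $D=C$ and $z=b_\iota(0)$.

*Step 4: no direction of approach is possible.* Put $b_j=b_\iota(s_j)$. Then $b_j\to z$ and $b_j\ne z_j$. We may assume that
$$\frac{z_j-b_j}{\|z_j-b_j\|}\to e.$$
Here $e\ne0$, and $p(e)\ge0$ by (10).

Let $\widehat C\in I^{k-1}$ be the word for which $\widehat C\iota$ is a cyclic shift of the word $\Gamma^w$ containing $\iota$. For every $D\in I^{k-1}$, we have
$$\ell_{D,0}(z)-p(z)=S_0(D\iota)\le0.$$
By Lemma 3.3, equality holds exactly for $D=C$ and $D=\widehat C$.

Put $d=\kappa_0(\widehat C)-z$. The word $\widehat C$ consists of $k-1\ge2$ distinct new letters. Hence (2) and Lemma 3.3 give
$$p(d)=S_0(\widehat C)-S_0(\widehat C\iota)=S_0(\widehat C)<0.$$
Thus $d$ and $e$ are linearly independent, and there is $\bar q\in E$ with $[d,\bar q]<0<[e,\bar q]$. For $q=z+\varepsilon\bar q$ with $\varepsilon>0$,
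$$\ell_{\widehat C,0}(q)-\ell_{C,0}(q)=\varepsilon[d,\bar q]<0.$$
If $\varepsilon$ is small, then $C$ is the only word attaining $f_0(q)$, and $[e,q-z]>0$. Both conditions on $q$ are open, so some $q_l$ satisfies them.

For this $l$ and all $j\ge l$, equation (9) reads $\gamma_l(\tau_j)=[q_l,b_j]-p(b_j)$. Substitution in (10) yields
$$[z_j-b_j,\,q_l-b_j]\le p(z_j-b_j).$$
Dividing by $\|z_j-b_j\|$ and passing to the limit, we get $[e,q_l-z]\le0$. This contradicts the choice of $q_l$ and proves the claim. ■

**Theorem 4.2** *For every $n\ge4$, there is an operator $A$ on $\mathbb R^8$ that is maximal $n$-cyclically monotone and $(2n-3)$-cyclically monotone, but not maximal monotone. Its graph is countable, and*
$$\mathcal O(A)=\{n,n+1,\ldots,2n-3\}.$$

*Proof.* Fix an orthogonal projection $P_0$ of rank two on $\mathbb R^4$, and put $P_{t+1}=\operatorname{Id}-P_t$. Start with $A_0=\varnothing$ and $r_0=0$. By Lemma 3.2, there is a set $W_0$ such that $(A_0,W_0)$ is $P_0$-admissible.

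Suppose that $(A_t,W_t)$ is $P_t$-admissible, that $A_t$ is $(2k-1)$-cyclically monotone, and that $\nu<r_t$ on $A_t$. The values of $\nu$ on $A_t[M]$ do not depend on $M$. Choose $r_{t+1}\ge r_t+1$ larger than all of them. Propositions 3.4 and 4.1 provide $M$ and $W_{t+1}$ such that, with $A_{t+1}=A_t[M]$,

- $A_{t+1}$ is $(2k-1)$-cyclically monotone;
- $(A_{t+1},W_{t+1})$ is $P_{t+1}$-admissible;
- $(A_{t+1},W_{t+1})$ excludes every $z\notin A_{t+1}$ with $r_t\le\nu(z)\le r_{t+1}$.

The increasing union $A=\bigcup_tA_t$ is countable and cyclically monotone of order $2k-1=2n-3$. Given $z\notin A$, choose $t$ with $r_t\le\nu(z)\le r_{t+1}$. Then $(A_{t+1},W_{t+1})$ excludes $z$, so (6) gives
$$F_{A,n}(z)\ge F_{A_{t+2},n}(z)>p(z).$$
By Fact 2.2(i), $A$ is maximal $n$-cyclically monotone. Hence $\{n,\ldots,2n-3\}\subset\mathcal O(A)$.

By Minty's theorem [11], $\operatorname{Id}+A$ would be surjective if $A$ were maximal monotone. Its range is countable, so $A$ is not maximal monotone. Corollary 2.4 now shows that $\mathcal O(A)$ contains no integer $j\ge2n-2$. It also rules out every $j<n$, because $A$ is $(2j-2)$-cyclically monotone for such $j$. ■

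Together with [2, Example 2.16], which covers $n=3$, this shows that Corollary 2.4 is sharp for every $n\ge3$.

## 5 Order sets

**Lemma 5.1** *Let $A_1$ and $A_2$ be nonempty operators on Banach spaces $X_1$ and $X_2$, and let $A$ be the product operator on $X_1\times X_2$. Then $\mathcal O(A)=\mathcal O(A_1)\cap\mathcal O(A_2)$.*

*Proof.* Cycle sums split over the factors, so $A$ is $n$-cyclically monotone exactly when both factors are. In that case, a proper $n$-cyclically monotone extension of a factor gives one of $A$. This proves "$\subset$".

By (3),
$$(F_{A,n}-p)(z_1,z_2)=(F_{A_1,n}-p)(z_1)+(F_{A_2,n}-p)(z_2).$$
Hence "$\supset$" follows from Fact 2.2(ii). ■

**Theorem 5.2** *Let $X$ be reflexive. Every nonempty order set of an operator on $X$ has one of the following forms:*

(i) *$\{2,3,\ldots\}$;*

(ii) *$\{2,\ldots,m\}$, where $m\ge2$;*

(iii) *$\{n,\ldots,m\}$, where $3\le n\le m\le2n-3$.*

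*If $10\le\dim X\le\infty$, then every one of these sets occurs.*

*Proof.* The first assertion follows from (1) and Corollary 2.4.

For the second, identify $X$ isomorphically with $\mathbb R^8\times\mathbb R^2\times X_0$. This does not affect order sets. The zero operator on any Banach space has order set (i), so by Lemma 5.1 it can be placed on unused factors.

The rotation $R_m$ of $\mathbb R^2$ by $\pi/m$ is maximal monotone and $m$-cyclically monotone, but not $(m+1)$-cyclically monotone; see Asplund [1] and [2, Example 4.6]. Its order set is (ii).

For (iii), we first need an operator with order set $\{n,\ldots,2n-3\}$. For $n\ge4$, Theorem 4.2 supplies one on $\mathbb R^8$. For $n=3$, the operator on $\mathbb R^2$ from [2, Example 2.16] is maximal 3-cyclically monotone and not maximal monotone, so its order set is $\{3\}$ by Corollary 2.4. In either case, the product with $R_m$ has order set $\{n,\ldots,m\}$. ■

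**Remark 5.3** The following is an extension result of the kind studied in [3, 5, 13].

*If $X$ is a Hilbert space and $A\ne\varnothing$ is $(2n-2)$-cyclically monotone, then for every $y\in X$ there is $x\in X$ such that $A\cup\{(x,y-x)\}$ is $n$-cyclically monotone.*

To see this, translate so that $y=0$, and put $F=F_{A,n}$. This function is convex, lower semicontinuous and finite on $A$. From $F\le F^\sharp$ and $F+F^\sharp\ge2p$, we get $F^\sharp\ge p$. Hence $F^\sharp+\varphi\ge0$, where $\varphi(x,x^*)=\frac14\|x-x^*\|^2$. Since $\varphi$ is continuous, Fenchel duality gives $z$ with $F(z)+\varphi^\sharp(-z)\le0$. Computing $\varphi^\sharp$ shows that $z=(x,-x)$ for some $x$, and that $F(z)\le-\|x\|^2=p(z)$. Now apply Fact 2.2(i).

For $n\ge4$, the order $2n-2$ cannot be replaced by $2n-3$, even for finite operators on $\mathbb R^8$. Take $A=\bigcup_tA_t$ from Theorem 4.2 and $y\notin\operatorname{ran}(\operatorname{Id}+A)$. The sets
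$$K_t=\{x\mid F_{A_t,n}(x,y-x)\le\langle x,y-x\rangle\}\qquad(t\ge1)$$
are compact and decreasing, and their intersection is empty. Hence some $K_t$ is empty. No point $(x,y-x)$ can be added to that $A_t$ while keeping $n$-cyclic monotonicity.

**Remark 5.4** We do not claim that the dimensions 8 and 10 are optimal. In particular, we have not decided whether an operator on $\mathbb R^2$ can have order set $\{4,5\}$. The existence part of Theorem 5.2 holds in every Banach space of dimension at least 10, with the same proof. Our proof that no other order sets occur uses reflexivity.
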